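# A SHORT PROOF OF POLYNOMIAL ITERATION COMPLEXITY FOR CONIC OPTIMIZATION WITH INEXACT BARRIER EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schurr, O'Leary, and Tits analyzed a primal-dual short-step method that uses approximate derivatives of a $\nu$-logarithmically homogeneous self-concordant barrier for the primal cone. They proved that, if the method starts near the central path and its parameters and error tolerances satisfy three explicit inequalities, then it reduces the duality measure from $\mu_0$ to $\varepsilon$ in $\mathcal O(\nu^{1/2}\log(\mu_0/\varepsilon))$ iterations. We give a short proof of this theorem, for the same algorithm, for all parameter values they allow, and with the same constant. The estimates for one iteration all come from a single equation, and an orthogonal projection shows that the iterates stay near the central path. The dual barrier function does not appear in the proof.

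**Key words.** conic optimization, self-concordant barrier, short-step method, inexact Newton direction, iteration complexity

**AMS subject classifications.** 90C51, 90C25

## 1. Introduction

An interior-point method (IPM) obtains its information about a convex cone from the first two derivatives of a barrier function. For many cones these derivatives can only be approximated at reasonable cost, and those of the dual barrier are harder still to obtain. Schurr, O'Leary, and Tits [11, Theorem 4.10] showed that a feasible primal-dual short-step method keeps its $\mathcal O(\nu^{1/2}\log(\mu_0/\varepsilon))$ iteration bound when it is given only sufficiently accurate estimates of the primal gradient and Hessian.

Their algorithm is simple, but its analysis passes through sixteen lemmas and corollaries. It compares the norms defined by the exact Hessian, the approximate Hessian, and the Hessian of the conjugate barrier. It also bounds both the primal and the dual step, and estimates a double integral of third derivatives.

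Here we prove the whole theorem with four short lemmas. The basic observation is that the duality measure $\mu=\langle x,s\rangle/\nu$ is the value of $\gamma$ that minimizes the local norm of $s+\gamma F'(x)$. It is therefore enough to bound this residual at the new iterate for one convenient $\gamma$. That single bound gives dual feasibility, a lower bound on the new duality measure, and proximity to the central path. The two evaluation errors are merged into one vector, so the approximate Hessian is never used to define a norm, and the dual step is never estimated. From the theory of self-concordance we quote only the nondegeneracy of the Hessian and the basic comparison of nearby local norms.

We know of no proof of this theorem other than that of its authors. The closest later work treats exact derivatives. Skajaa and Ye [12], with corrections by Papp and Yıldız [9], analyze a predictor-corrector method, and Papp and Varga [8] give a concise analysis of a full-step method whose path parameter is prescribed in advance. As in those papers, we first estimate the residual at the parameter value targeted by the step. The analyses in [8, 9] invoke the quadratic convergence theorem for Newton's method, pass to the new parameter by the triangle inequality, and rely on the conjugate barrier for dual feasibility. Our argument needs none of these three steps. Inexact derivatives are treated in [1, 2, 3] for primal barrier methods, which generate different iterates from the method of [11]. Further debts are recorded beside the lemmas concerned.

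Section 2 contains two lemmas on barriers, and section 3 recalls the algorithm. The theorem is proved in section 4. Section 5 notes two consequences of the proof, and section 6 concludes.

## 2. Notation and preliminaries

Let $\langle\cdot,\cdot\rangle$ be an inner product on $\mathcal R^n$. Let $K\subset\mathcal R^n$ be a proper cone (closed, convex, pointed, and with nonempty interior), and let $K^*=\{s:\langle s,v\rangle\ge0\ \ \forall v\in K\}$ be its dual. We write $A^*$ for the adjoint of a linear map $A$.

### 2.1. Self-concordant barriers

Throughout, $F:\operatorname{int}(K)\to\mathcal R$ is convex and three times continuously differentiable, tends to $+\infty$ at the boundary of $K$, and satisfies

$$|F'''(x)[h,h,h]|\le 2\langle h,F''(x)h\rangle^{3/2}\qquad\forall x\in\operatorname{int}(K),\ h\in\mathcal R^n. \tag{2.1}$$

Because $K$ contains no line, $F''(x)$ is positive definite [6, Theorem 4.1.3]. It defines the mutually dual norms

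$$\|h\|_x=\langle h,F''(x)h\rangle^{1/2},\qquad \|g\|_x^*=\langle g,F''(x)^{-1}g\rangle^{1/2}.$$

Note that $\|F''(x)h\|_x^*=\|h\|_x$. The only other result we quote is the following one, whose conclusion serves as the definition of self-concordance in [10].

**THEOREM 2.1** (see [7, Theorem 2.1.1]). *If $x\in\operatorname{int}(K)$ and $t:=\|y-x\|_x<1$, then $y\in\operatorname{int}(K)$ and*

$$(1-t)\|v\|_x\le\|v\|_y\le\frac{\|v\|_x}{1-t}\qquad\forall v\in\mathcal R^n. \tag{2.2}$$

Passing to dual norms in the left inequality gives

$$\|g\|_y^*\le\frac{\|g\|_x^*}{1-t}\qquad\forall g\in\mathcal R^n. \tag{2.3}$$

Our first lemma bounds the error made in linearizing the gradient.

**LEMMA 2.2.** *Let $x\in\operatorname{int}(K)$, $t:=\|h\|_x<1$, and $y=x+h$. Then*

$$\|F'(y)-F'(x)-F''(x)h\|_y^*\le\frac{t^2}{1-t}.$$

*Proof.* Write $H=F''(x)$. Fix $\xi\in[0,1]$, and put $z=x+\xi h$ and $q=1-\xi t$. Choose a basis $v_1,\dots,v_n$, orthonormal for $\langle\cdot,H\cdot\rangle$, such that $F''(z)v_i=\lambda_i^2Hv_i$ with $\lambda_i>0$. By (2.2), $\lambda_i=\|v_i\|_z\in[q,1/q]$. If $h=\sum_i a_iv_i$, then $\sum_i a_i^2=t^2$ and

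$$\|(F''(z)-H)h\|_z^*=\Big(\sum_i a_i^2(\lambda_i-\lambda_i^{-1})^2\Big)^{1/2}\le(q^{-1}-q)\,t.$$

Also by (2.2), $\|y-z\|_z\le(1-\xi)t/q=1-(1-t)/q$. Applying (2.3) to the points $z$ and $y$, we get

$$\|(F''(z)-H)h\|_y^*\le\frac{q}{1-t}\,(q^{-1}-q)\,t=\frac{(1-q^2)t}{1-t}\le\frac{2\xi t^2}{1-t}.$$

Since $F'(y)-F'(x)-Hh=\int_0^1(F''(x+\xi h)-H)h\,d\xi$, integration over $\xi$ finishes the proof. $\square$

This is a variant of the textbook argument that yields $t^2/(1-t)^2$; see [10, Theorem 2.2.4]. A factor $1-t$ is gained by measuring the integrand first at the intermediate point $z$, a device applied to third derivatives in [11, Corollary 2.4]. The optimal bound for a Newton step, which is not available in closed form, was found by Hildebrand [4].

### 2.2. Logarithmically homogeneous barriers

From now on we also assume that, for some $\nu\ge1$,

$$F(\lambda x)=F(x)-\nu\log\lambda\qquad\forall x\in\operatorname{int}(K),\ \lambda>0.$$

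Such an $F$ is called a *$\nu$-logarithmically homogeneous self-concordant barrier* for $K$. We abbreviate

$$\sigma:=\nu^{1/2}.$$

Differentiation with respect to $x$ gives $F'(\lambda x)=F'(x)/\lambda$. Differentiating both identities with respect to $\lambda$ at $\lambda=1$ gives the first two relations below, and these imply the third:

$$\langle F'(x),x\rangle=-\nu,\qquad F''(x)x=-F'(x),\qquad \|x\|_x=\|F'(x)\|_x^*=\sigma. \tag{2.4}$$

The next lemma shows what follows from closeness of $s$ to an arbitrary positive multiple of $-F'(x)$.

**LEMMA 2.3.** *Let $x\in\operatorname{int}(K)$, $s\in\mathcal R^n$, $\theta\in(0,1)$, and $\gamma>0$. Suppose that $r:=\|s+\gamma F'(x)\|_x^*$ satisfies $(1+\theta/\sigma)\,r\le\theta\gamma$. Then*

(a) *$\|s+\mu F'(x)\|_x^*\le\theta\mu$, where $\mu=\langle x,s\rangle/\nu$;*

(b) *$s\in\operatorname{int}(K^*)$.*

*Proof.* (a) By (2.4),

$$\langle s+\mu F'(x),\,F''(x)^{-1}F'(x)\rangle=-\langle s+\mu F'(x),\,x\rangle=0.$$

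The Pythagorean theorem for $\|\cdot\|_x^*$ therefore gives

$$r^2=\big(\|s+\mu F'(x)\|_x^*\big)^2+\nu(\gamma-\mu)^2.$$

Hence $\mu\ge\gamma-r/\sigma$, and $\|s+\mu F'(x)\|_x^*\le r\le\theta(\gamma-r/\sigma)\le\theta\mu$.

(b) Let $v\in\operatorname{int}(K)$, and put $p(\xi)=1/\|v\|_{x+\xi v}$ for $\xi\ge0$. By (2.1), $p'(\xi)=-\frac12p(\xi)^3F'''(x+\xi v)[v,v,v]\le1$. Moreover, $F'(x+\xi v)=F'(v+x/\xi)/\xi\to0$ as $\xi\to\infty$. Thus

$$-\langle F'(x),v\rangle=\int_0^\infty\frac{d\xi}{p(\xi)^2}\ge\int_0^\infty\frac{d\xi}{(p(0)+\xi)^2}=\|v\|_x. \tag{2.5}$$

By continuity, $-\langle F'(x),v\rangle\ge\|v\|_x$ for all $v\in K$. Since $r<\gamma$, every nonzero $v\in K$ satisfies

$$\langle s,v\rangle\ge-\gamma\langle F'(x),v\rangle-r\|v\|_x\ge(\gamma-r)\|v\|_x>0.$$

As $K$ is closed, this means that $s\in\operatorname{int}(K^*)$. $\square$

The ingredients of this lemma are known. The projection in (a) is familiar from linear optimization (see, e.g., [5]), and the orthogonality relation appears for general cones in [9, equation (15)]. Inequality (2.5) is classical [7, section 2.3]. Dual feasibility is deduced from proximity in [9, Lemma 15], there by means of the conjugate barrier.

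## 3. The inexact primal-dual method

This section recalls the problem and the algorithm of [11].

### 3.1. The conic problem

Given a linear map $A:\mathcal R^n\to\mathcal R^m$ and vectors $b$ and $c$, consider the pair

$$\inf_x\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad \sup_{w,s}\{\langle b,w\rangle: A^*w+s=c,\ s\in K^*\}. \tag{3.1}$$

The following standing assumption is part of [11, Assumptions 3.1 and 3.2].

*Assumption 3.1.* The map $A$ is onto, $K$ is a proper cone, and $F$ is a $\nu$-logarithmically homogeneous self-concordant barrier for $K$.

A feasible triple $(x,w,s)$ is *strongly feasible* if $x\in\operatorname{int}(K)$ and $s\in\operatorname{int}(K^*)$. The *duality measure* of a feasible triple is

$$\mu=\frac{\langle x,s\rangle}{\nu}=\frac{\langle c,x\rangle-\langle b,w\rangle}{\nu},$$

which is positive under strong feasibility. A feasible triple with $\mu\le\varepsilon$ is called *$\varepsilon$-optimal*. For $\theta\in(0,1)$, the neighborhood of the central path is

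$$\mathcal N(\theta)=\{(x,w,s)\text{ strongly feasible}:\ \|s+\mu F'(x)\|_x^*\le\theta\mu\}.$$

### 3.2. The iteration

Let $F_1(x)$ and $F_2(x)$ be the available estimates of $F'(x)$ and $F''(x)$, and let $\tau\in(0,1)$. *Algorithm Short_step* repeats the following update, beginning at a point of $\mathcal N(\theta)$.

> **Iteration Short_step.** Given $(x,w,s)$ with duality measure $\mu$, solve
> $$A\Delta x=0,\qquad A^*\Delta w+\Delta s=0,\qquad \mu F_2(x)\Delta x+\Delta s=-\tau\mu F_1(x)-s, \tag{3.2}$$
> and put $(x_+,w_+,s_+)=(x+\Delta x,\ w+\Delta w,\ s+\Delta s)$.

## 4. Convergence analysis

We first analyze one iteration under a single scalar condition. We then show that the conditions of [11] imply it.

### 4.1. Feasibility and progress in one iteration

Let $E_1(x)=F_1(x)-F'(x)$ and $E_2(x)=F_2(x)-F''(x)$. For tolerances $\epsilon_1,\epsilon_2\in[0,1)$, the accuracy required at $x$ is

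$$\|E_1(x)\|_x^*\le\epsilon_1\sigma,\qquad \|E_2(x)h\|_x^*\le\epsilon_2\|h\|_x\quad\forall h\in\mathcal R^n. \tag{4.1}$$

These are the bounds (4.1) and (4.2) of [11]. The second is written there in the equivalent form $\|F''(x)^{-1/2}E_2(x)F''(x)^{-1/2}\|\le\epsilon_2$. Define

$$\beta=\frac{\theta+(1-\tau+\tau\epsilon_1)\sigma}{1-\epsilon_2},\qquad \kappa=1-\tau+\tau\epsilon_1+\epsilon_2,$$

$$u(t)=\tau+\tau\epsilon_1+\frac{\kappa t}{\sigma}-\frac{(1-\epsilon_2)t^2}{\nu},\qquad \bar\delta=\max_{0\le t\le\beta}u(t).$$

Here $\beta$ is the constant $\beta_1$ of [11]. The maximum of $u$ is attained at $\min\{\beta,\ \kappa\sigma/(2-2\epsilon_2)\}$, so $\bar\delta$ is the constant defined in [11, (4.12)–(4.13)]. Our condition on the parameters is

$$\beta<1\quad\text{and}\quad\Big(1+\frac\theta\sigma\Big)\rho\le\theta\tau,\qquad\text{where}\quad \rho:=\frac{\tau\beta^2+(1-\tau+\epsilon_2)\beta+\tau\epsilon_1\sigma}{1-\beta}. \tag{4.2}$$

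**LEMMA 4.1.** *Suppose that $(x,w,s)\in\mathcal N(\theta)$ and that (4.1) and (4.2) hold. Then (3.2) has a unique solution, $(x_+,w_+,s_+)\in\mathcal N(\theta)$, and the new duality measure satisfies $\mu_+\le\bar\delta\mu$.*

*Proof.* The first two equations of (3.2) preserve the linear constraints in (3.1) and imply $\langle\Delta x,\Delta s\rangle=0$. A solution of the homogeneous system thus satisfies $0=\langle\Delta x,F_2(x)\Delta x\rangle\ge(1-\epsilon_2)\|\Delta x\|_x^2$. So $\Delta x=0$, then $\Delta s=0$, and $\Delta w=0$ because $A$ is onto. The square system (3.2) is therefore nonsingular.

Let $H=F''(x)$, $h=\Delta x$, $t=\|h\|_x$, and $e=\tau E_1(x)+E_2(x)h$. Since $F'(x)=-Hx$, the last equation of (3.2) and the bounds (4.1) give

$$\frac{s_+}{\mu}=H(\tau x-h)-e,\qquad \|e\|_x^*\le\tau\epsilon_1\sigma+\epsilon_2t. \tag{4.3}$$

We use (4.3) three times.

*Step length.* Take the inner product of (4.3) with $h$. As $\langle h,s_+\rangle=\langle h,s\rangle$, we find

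$$t^2=-\Big\langle h,\ \Big(\frac s\mu+F'(x)\Big)+(1-\tau)Hx+e\Big\rangle\le t\,\big(\theta+(1-\tau)\sigma+\tau\epsilon_1\sigma+\epsilon_2t\big).$$

Hence $t\le\beta<1$, and $x_+\in\operatorname{int}(K)$ by Theorem 2.1.

*Duality measure.* Take the inner product of (4.3) with $x_+=x+h$:

$$\begin{aligned}
\nu\,\frac{\mu_+}{\mu}&=\tau\nu-(1-\tau)\langle h,Hx\rangle-t^2-\langle x+h,e\rangle\\
&\le\tau\nu+(1-\tau)\sigma t-t^2+(\sigma+t)(\tau\epsilon_1\sigma+\epsilon_2t)\ =\ \nu\,u(t)\ \le\ \nu\bar\delta.
\end{aligned}$$

*Proximity.* Add $\tau F'(x_+)$ to both sides of (4.3):

$$\frac{s_+}{\mu}+\tau F'(x_+)=\tau\big(F'(x_+)-F'(x)-Hh\big)-\big((1-\tau)Hh+e\big).$$

Apply Lemma 2.2 to the first term on the right and (2.3) to the second. Since $t\le\beta$,

$$\|s_++\tau\mu F'(x_+)\|_{x_+}^*\le\frac{\tau t^2+(1-\tau+\epsilon_2)t+\tau\epsilon_1\sigma}{1-t}\,\mu\le\rho\mu.$$

By (4.2), Lemma 2.3 applies to $(x_+,s_+)$ with $\gamma=\tau\mu$. It shows that $(x_+,w_+,s_+)\in\mathcal N(\theta)$. $\square$

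The bounds $t\le\beta$ and $\mu_+\le u(t)\mu$ are those obtained in [11] by longer computations. For $e=0$ and $\tau=1$, the identity for $\mu_+$ appears in [9, Lemma 19]; see also [8, Lemma 2.3].

### 4.2. Polynomial iteration complexity

The hypotheses of [11] involve two more quantities, defined in [11, (4.11) and (4.21)]:

$$\underline\delta=\tau-\tau\epsilon_1-\frac{\kappa\beta}{\sigma}-\frac{(1-\epsilon_2)\beta^2}{\nu},$$

$$\theta_+=\frac1{\underline\delta}\left[\frac{(1-\tau+\epsilon_2)\beta+\tau\epsilon_1\sigma}{1-\beta}+2\tau\Big(\log(1-\beta)+\frac\beta{1-\beta}\Big)+(\tau-\underline\delta)\sigma\right].$$

Conditions (4.32a)–(4.32c) of [11] are

$$\underline\delta>0, \tag{4.4a}$$

$$\theta_+\text{ is well defined (so }\beta<1\text{) and }\theta_+\le\theta, \tag{4.4b}$$

$$\bar\delta\le1-\alpha/\sigma. \tag{4.4c}$$

The quantities $\underline\delta$ and $\theta_+$ enter our proof only through the following comparison.

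**LEMMA 4.2.** *Conditions (4.4a) and (4.4b) imply (4.2).*

*Proof.* Since $0<\beta<1$,

$$2\Big(\log(1-\beta)+\frac\beta{1-\beta}\Big)=\sum_{j\ge2}\Big(2-\frac2j\Big)\beta^j\ge\frac{\beta^2}{1-\beta}.$$

Since $\beta\ge(1-\epsilon_2)\beta\ge\theta$, we also have $\tau-\underline\delta\ge\theta^2/\nu$. Consequently

$$\rho+\frac{\theta^2}{\sigma}\le\underline\delta\,\theta_+\le\underline\delta\,\theta\le\tau\theta.$$

In particular $\rho\le\theta$, so $(1+\theta/\sigma)\rho\le\rho+\theta^2/\sigma\le\theta\tau$. $\square$

We can now prove [11, Theorem 4.10].

**THEOREM 4.3.** *Let Assumption 3.1 hold. Let $\theta,\tau\in(0,1)$, $\epsilon_1,\epsilon_2\in[0,1)$, and $\alpha>0$ satisfy (4.4a)–(4.4c) or, more generally, (4.2) and (4.4c). Suppose that Algorithm Short_step starts in $\mathcal N(\theta)$ and that (4.1) holds at each primal iterate. Then all iterates are well defined and lie in $\mathcal N(\theta)$. For every $\varepsilon>0$, the $k$th iterate is $\varepsilon$-optimal whenever*

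$$k\ge\frac{\nu^{1/2}}{\alpha}\log\frac{\mu_0}{\varepsilon}.$$

*In particular, if $\theta,\tau,\epsilon_1,\epsilon_2$ are functions of $\nu$ that satisfy these conditions for all $\nu\ge1$ with one constant $\alpha$, then $\mathcal O(\nu^{1/2}\log(\mu_0/\varepsilon))$ iterations suffice.*

*Proof.* By Lemma 4.2, condition (4.2) holds in either case. By Lemma 4.1 and induction, the iterates are well defined, lie in $\mathcal N(\theta)$, and have duality measures satisfying

$$\mu_{k+1}\le\bar\delta\mu_k\le(1-\alpha/\sigma)\mu_k\le\exp(-\alpha/\sigma)\,\mu_k.$$

Thus $\mu_k\le\mu_0\exp(-\alpha k/\sigma)$, which is at most $\varepsilon$ for the stated $k$. $\square$

*Remark 4.4.* The values proposed in [11], and supported there by a plot, are

$$\theta=0.1,\quad \tau=1-0.02/\sigma,\quad \epsilon_1=0.015/\sigma,\quad \epsilon_2=0.035,\quad \alpha=10^{-4}.$$

For these values, (4.2) and (4.4c) can be checked by hand for every $\nu\ge1$. First,

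$$\beta\le\frac{0.135}{0.965}<0.14,\qquad \rho\le\frac{0.0196+0.0077+0.015}{0.86}<0.05.$$

So $(1+\theta/\sigma)\rho<0.055<0.098\le\theta\tau$, which is (4.2). Next, for $0\le t\le0.14$,

$$\sigma(u(t)-1)\le-0.005+0.035\,t+\frac{t\,(0.035-0.965\,t)}{\sigma}.$$

If $t\ge0.04$, the last term is negative, and the right side is at most $-0.005+0.0049=-10^{-4}$. If $t\le0.04$, the right side is at most $-0.005+0.07t\le-0.0022$. This gives (4.4c).

## 5. Applications

Apart from the solvability of (3.2), the proof of Lemma 4.1 uses only the first two equations of (3.2) and the relation (4.3). Two extensions follow at once.

1. **Approximate solution of the linear system.** It is observed in [11, section 5] that a residual in the third equation of (3.2) can be regarded as an evaluation error. To quantify this, suppose that the first two equations hold exactly and that the third has residual $\mu d$, where
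$$\|d\|_x^*\le\tau\epsilon_1'\sigma+\epsilon_2'\|\Delta x\|_x,\qquad \epsilon_1',\epsilon_2'\ge0.$$
The vector $d$ is absorbed into $e$ in (4.3). Hence the conclusions of Theorem 4.3 hold for any such sequence of steps, provided its parameter conditions hold with $\epsilon_i+\epsilon_i'$ in place of $\epsilon_i$.

2. **Nonsymmetric Hessian estimates.** The assumption in [11] that $F_2(x)$ is self-adjoint was not used. An estimate assembled column by column from finite differences, for example, need not be symmetrized as long as it satisfies (4.1).

## 6. Conclusion

Under its original hypotheses, the complexity theorem of Schurr, O'Leary, and Tits follows from the perturbed Newton equation (4.3). Its inner product with the step bounds the step, and its inner product with the new primal point bounds the duality measure. Adding the new gradient to it bounds a residual, from which Lemma 2.3 gives proximity and dual feasibility. The analysis, like the algorithm, involves only the primal barrier.

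## REFERENCES

[1] S. APERS AND S. GRIBLING, *Quantum speedups for linear programming via interior point methods*, arXiv:2311.03215, 2023.

[2] R. BADENBROEK AND E. DE KLERK, *Complexity analysis of a sampling-based interior point method for convex optimization*, arXiv:1811.07677, 2018.

[3] E. DE KLERK, F. GLINEUR, AND A. TAYLOR, *Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation*, arXiv:1709.05191, 2017.

[4] R. HILDEBRAND, *Optimal step length for the Newton method near the minimum of a self-concordant function*, arXiv:2003.08650, 2020.

[5] S. MIZUNO, M. J. TODD, AND Y. YE, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Math. Oper. Res., 18 (1993), pp. 964–981.

[6] Y. NESTEROV, *Introductory Lectures on Convex Optimization. A Basic Course*, Kluwer Academic Publishers, Boston, 2004.

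[7] Y. NESTEROV AND A. NEMIROVSKII, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[8] D. PAPP AND A. VARGA, *Interior-point algorithms with full Newton steps for nonsymmetric convex conic optimization*, arXiv:2502.16020, 2025.

[9] D. PAPP AND S. YILDIZ, *On "A homogeneous interior-point algorithm for non-symmetric convex conic optimization"*, arXiv:1712.00492, 2017; revised 2018.

[10] J. RENEGAR, *A Mathematical View of Interior-Point Methods in Convex Optimization*, SIAM, Philadelphia, 2001.

[11] S. P. SCHURR, D. P. O'LEARY, AND A. L. TITS, *A polynomial-time interior-point method for conic optimization, with inexact barrier evaluations*, SIAM J. Optim., 20 (2009), pp. 548–571.

[12] A. SKAJAA AND Y. YE, *A homogeneous interior-point algorithm for nonsymmetric convex conic optimization*, Math. Program., 150 (2015), pp. 391–422.
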